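# On the greedy algorithm for the random linear multidimensional assignment problem: a short proof and corrected rates

Claude

*Autonomous unpublished manuscript*

**Abstract** Krokhmal (Optim. Lett. 5, 2011) stated almost sure bounds on the relative error of the greedy algorithm for the $d$-dimensional assignment problem with iid costs, $d\ge3$. We analyze the algorithm by a single union bound. For equally spaced positive cost values, and more generally for bounded positive costs under a mild power bound on the quantile function, this proves the stated rates and improves them. Without such a condition the stated rates are false. We give counterexamples, and prove that for bounded positive costs the bounds hold with $d-1$ in place of $d$. The same union bound shows that the ratio of greedy to optimal cost tends to one almost surely for every fixed continuous distribution on a compact interval of positive numbers, and for continuous distributions bounded only from above whose quantile function varies slowly at zero.

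**Keywords** Multidimensional assignment problem · Greedy algorithm · Almost sure convergence · First moment method

## 1 Introduction

An instance of the linear multidimensional assignment problem (LMAP) is a $d$-dimensional cost matrix $\Phi=\{\phi_{i_1\cdots i_d}\}$ with indices in $\{1,\dots,n\}$. One must select $n$ entries, no two of which agree in any coordinate, with the least possible sum:

$$
Z_n^*=\min_{\pi_2,\dots,\pi_d}\ \sum_{i=1}^n\phi_{i\,\pi_2(i)\cdots\pi_d(i)},\tag{1}
$$

where $\pi_2,\dots,\pi_d$ are permutations. The problem goes back to Pierskalla [1] and is NP-hard for $d\ge3$ [2]; the monograph [3] describes its applications. The greedy algorithm repeatedly takes the cheapest entry compatible with its earlier choices. We write $\widetilde Z_n$ for its cost.

Throughout, $d\ge3$ is fixed, and the costs are iid with distribution function $F$ and quantile function $Q(u)=\inf\{t: F(t)\ge u\}$. A cost $\phi$ therefore satisfies $\mathsf P\{\phi>Q(u)\}\le1-u$ and $\mathsf P\{\phi<Q(u)\}\le u$. Almost sure (a.s.) statements require no assumption on the joint law of instances of different sizes.

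Kravtsov [4] studied greedy algorithms for costs uniform on $\{1,\dots,n^\alpha\}$. Krokhmal [5, Theorems 1–3] stated three more general bounds, each to hold a.s. for large $n$. In the first two, $\alpha>0$ is arbitrary and $M$ is a constant. For costs uniform on any $n^\alpha$ values $0<a_n<\dots<b_n$, the bound is

$$
\frac{\widetilde Z_n}{Z_n^*}-1\le M\Big(\frac{b_n}{a_n}-1\Big)n^{\alpha/d-1}\ln^{1/d}n.\tag{2}
$$

For continuous $F$ with support $[a,b]$, $a>0$, it is

$$
\frac{\widetilde Z_n}{Z_n^*}-1\le\frac{Q(n^{-\alpha})}{a}-1+Mn^{\alpha/d-1}\ln^{1/d}n.\tag{3}
$$

For continuous $F$ whose support is bounded from above but not from below, it is

$$
1-\frac{\widetilde Z_n}{Z_n^*}\le\Big(\frac{d-1}{n}\Big)^{1/d}+\frac{Q(n^{1-d})}{Q(3n^{1-d}\ln n)}-1.\tag{4}
$$

**These bounds cannot be proved in the stated generality, because all three are false** (Section 4). The argument in [5] estimates the probability that a *fixed* submatrix has no cheap entry. It then applies this estimate to the submatrix left by the algorithm, which depends on the costs.

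In this note we apply an elementary estimate to *all* submatrices at once. This repairs the argument and shortens it, with the following results.

- Under exactly the hypotheses of [5], bounds (2) and (3) hold with $d-1$ in place of $d$. For $\alpha\le d-1$, the resulting power of $n$ is best possible.
- Bounds (2) and (3) hold as printed if the quantile function rises from its left endpoint at most like $u^\nu$ for some $\nu>1/(d(d-1))$. This includes equally spaced values. The threshold for $\nu$ cannot be lowered.
- For continuous costs, the conclusion $\widetilde Z_n/Z_n^*\to1$ a.s. holds under the conditions given for it in [5]. Bound (4) holds as printed for the two examples named there.

The closest earlier argument, and the shortest we know, is that of Frieze, Pegden and Tkocz [6, Sect. 4]; see also Frieze and Sorkin [7]. It treats $d=3$ and costs uniform on $\{1,\dots,n^\alpha\}$, $\alpha<1$, and the scale $(n^\alpha\ln n)^{1/2}$ already appears in it. However, it concerns a different algorithm, which processes the values of the first index in order and so sees fresh costs at each step. In [6, Sect. 5] the two algorithms are shown to have the same cost distribution for exponential costs, by memorylessness.

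Our proof of the upper bounds needs no information about the distribution of the remaining submatrix. It also avoids the occupancy formula, the Poisson approximation, the binning and the imported bounds on $Z_n^*$ used in [5]. The device itself is classical: it is the first moment bound for independent sets in random graphs [8]. The comparison with the trivial bound $Z_n^*\ge na$ is retained from [5]. The slow variation hypothesis in Theorem 3, and the way it is used, follow Lifshits and Tadevosian [9], who studied the expected optimum for $d=2$. We use one substantial outside result [10], and only for the counterexamples.

## 2 Greedy solutions of LMAP with discrete iid costs

A *submatrix of order $m$* consists of the $m^d$ entries indexed by $\mathcal N_1\times\dots\times\mathcal N_d$, where each $\mathcal N_\ell\subseteq\{1,\dots,n\}$ has $m$ elements.

> **Algorithm 1** (greedy). Start with $\Phi$. For $m=n,n-1,\dots,1$, select a least entry of the current submatrix of order $m$, and delete all entries that agree with it in some coordinate. Return the selected entries and their sum $\widetilde Z_n$.

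In Sections 2 and 3, ties may be broken in any way. The following lemma is the only probabilistic step needed for bounded costs.

**Lemma 1** *Let the distribution $F$, which may depend on $n$, satisfy $Q(1)<\infty$. Then a.s. for large $n$,*

$$
\widetilde Z_n\le\overline Z_n:=\sum_{m=1}^nQ(u_m),\qquad\text{where}\quad u_m=\min\Big\{1,\ \frac{(d+2)\ln(en/m)}{m^{d-1}}\Big\}.\tag{5}
$$

*Proof* Call a submatrix of order $m$ *bad* if all its entries exceed $Q(u_m)$. If $u_m=1$, this has probability zero. Otherwise, a bad submatrix of order $m$ exists with probability at most

$$
\binom nm^d(1-u_m)^{m^d}\le\Big(\frac{en}{m}\Big)^{dm}e^{-u_mm^d}=\Big(\frac m{en}\Big)^{2m}\le\frac{m^2e^{-2m}}{n^2}.
$$

These bounds are summable over $m$ and $n$. By the Borel–Cantelli lemma, a.s. for large $n$ no submatrix is bad. The entry selected from the submatrix of order $m$ is then at most $Q(u_m)$. □

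For a distribution on $[a,b]$, we express the rate through the condition

$$
Q(u)\le a+L(b-a)u^\nu\quad(0<u\le1),\qquad 0\le\nu<\frac1{d-1},\tag{6}
$$

where $L$ and $\nu$ do not depend on $n$, and we put

$$
\theta=\frac1{d-1}-\nu.
$$

*Every* distribution on $[a,b]$ satisfies (6) with $L=1$ and $\nu=0$. Thus $\theta=1/(d-1)$ is always admissible.

**Theorem 1** *Let $\alpha>0$, and let the costs be uniform on $\rho=\lfloor n^\alpha\rfloor$ values $0<a_n<\dots<b_n$. Let $L,\nu$ satisfy (6) with $a=a_n$, $b=b_n$. There is a constant $M=M(d,L,\nu)$ such that a.s. for large $n$,*

$$
\frac{\widetilde Z_n}{Z_n^*}-1\le M\Big(\frac{b_n}{a_n}-1\Big)n^{\alpha\theta-1}\ln^{1/(d-1)}n.\tag{7}
$$

*In particular, for arbitrary values, (2) holds with $d-1$ in place of $d$.*

*Proof* Put $r=((d+2)\ln(en))^{1/(d-1)}$ and $\sigma=\nu(d-1)<1$. Then $u_m\le(r/m)^{d-1}$, so $u_m\le n^{-\alpha}$ whenever $m>R:=rn^{\alpha/(d-1)}$. Bounding the other terms of (5) by (6), we get

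$$
\overline Z_n-nQ(n^{-\alpha})\le L(b-a)\int_0^R\Big(\frac rx\Big)^\sigma dx=\frac{L(b-a)}{1-\sigma}\,r\,n^{\alpha\theta}.\tag{8}
$$

Since $Q(n^{-\alpha})=a_n$ and $Z_n^*\ge na_n$, Lemma 1 gives (7). □

**Corollary 1.1** *If (6) holds with some $\nu>1/(d(d-1))$, then (2) holds as printed for every $\alpha>0$. In particular, it holds for equally spaced values. For these, the relative error is a.s. $O((b_n/a_n-1)n^{\varepsilon-1})$ for every $\varepsilon>0$.*

*Proof* The condition on $\nu$ says that $\theta<1/d$. For equally spaced values,

$$
\frac{Q(u)-a_n}{b_n-a_n}=\frac{\lceil\rho u\rceil-1}{\rho-1}\le2u,
$$

so (6) holds with $L=2$ and $\theta$ as small as we wish. □

## 3 Greedy solutions of LMAP with continuous iid costs

In this section $F$ does not depend on $n$. The derivation of (8) made no use of discreteness, so bounded continuous costs need no new argument.

**Theorem 2** *Let $F$ be continuous with support $[a,b]$, $a>0$, and let $L,\nu$ satisfy (6). There is a constant $M$ such that for each $\alpha>0$, a.s. for large $n$,*

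$$
\frac{\widetilde Z_n}{Z_n^*}-1\le\frac{Q(n^{-\alpha})}a-1+Mn^{\alpha\theta-1}\ln^{1/(d-1)}n.\tag{9}
$$

*Hence (3) always holds with $d-1$ in place of $d$, and it holds as printed if $\nu>1/(d(d-1))$.*

*Proof* Combine Lemma 1, inequality (8) and $Z_n^*\ge na$. □

**Corollary 2.1** *For every such $F$ we have $\widetilde Z_n/Z_n^*\to1$ a.s. Under (6), the relative error is a.s. $O(n^{-\nu(d-1)})$.*

*Proof* For the first claim, take $\nu=0$ and $\alpha=1$ in (9). For the second, insert (6) into (5) and use

$$
\frac1n\sum_{m=1}^nu_m^\nu\le(d+2)^\nu\,n^{-\nu(d-1)}\int_0^1\big(x^{1-d}\ln(e/x)\big)^\nu dx.
$$

The integrand is nonincreasing, and the integral is finite because $\nu(d-1)<1$. □

*Remark 2.1* When $Q(u)-a=O(u^\nu)$, Corollary 2.1 of [5] states the rate $n^{-\nu d/(1+\nu d)}\ln^{1/d}n$. Our corollary implies this rate for all $\nu\ge1/(d(d-1))$, since then $\nu(d-1)\ge\nu d/(1+\nu d)$. If $\nu\ge1/(d-1)$, apply it with an exponent just below $1/(d-1)$.

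For costs unbounded from below, we need a replacement for the bound $Z_n^*\ge na$. A second count like that of Lemma 1 provides it. Put

$$
\underline Z_n=\sum_{m=1}^nQ(\ell_m),\qquad \ell_m=\Big(\frac m{en}\Big)^3n^{1-d}.
$$

**Theorem 3** *Let $F$ be continuous, with $Q(0+)=-\infty$ and $Q(1)<\infty$. Then a.s. for large $n$,*

$$
0\le1-\frac{\widetilde Z_n}{Z_n^*}\le1-\frac{\overline Z_n}{\underline Z_n}.\tag{10}
$$

*The right-hand side tends to zero if $Q$ varies slowly at zero, that is, if*

$$
Q(u)/Q(2u)\to1\quad\text{as }u\to0+.\tag{11}
$$

*Proof* The probability that $m$ or more entries of $\Phi$ are less than $Q(\ell_m)$ is at most

$$
\binom{n^d}m\ell_m^m\le\Big(\frac{en^d\ell_m}{m}\Big)^m=\Big(\frac m{en}\Big)^{2m}.
$$

As in Lemma 1, a.s. for large $n$ the $m$th smallest entry is therefore at least $Q(\ell_m)$ for every $m\le n$. Hence $\underline Z_n\le Z_n^*\le\widetilde Z_n\le\overline Z_n$.

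Write $w=n^{1-d}$ and fix $\delta\in(0,1)$. There is a constant $C_\delta$ such that $u_m\le C_\delta w$ for $m\ge\delta n$. Thus, for large $n$,

$$
\overline Z_n\le(1-\delta)\,nQ(C_\delta w)+n|Q(1)|<0,
$$

which proves (10).

Now assume (11). Then $Q(C_\delta w)\sim Q(w)$, and since $\delta$ is arbitrary, $|\overline Z_n|\ge(1-o(1))\,n|Q(w)|$.

Next fix $\varepsilon\in(0,1/3)$. For large $n$ we have $|Q(u/2)|\le2^\varepsilon|Q(u)|$ for all $u\le w$. Iteration and monotonicity give $|Q(xw)|\le(2/x)^\varepsilon|Q(w)|$ for $0<x\le1$. Consequently,

$$
\frac{|\underline Z_n|}{n|Q(w)|}\le\frac{(2e^3)^\varepsilon}n\sum_{m=1}^n\Big(\frac nm\Big)^{3\varepsilon}\le\frac{(2e^3)^\varepsilon}{1-3\varepsilon}.
$$

Letting $\varepsilon\to0$ shows that $\overline Z_n/\underline Z_n\to1$. □

*Remark 3.1* The convergence criterion in [5, Remark 3.1] is that the ratio of quantiles in (4) tends to one. This implies (11). Indeed, if $n$ is large and $n^{1-d}\le u<(n-1)^{1-d}$, then $Q(u)/Q(2u)$ lies between one and that ratio. Theorem 3 thus proves the criterion in full.

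*Remark 3.2* Suppose that near zero $Q$ is continuously differentiable, with $uQ'(u)\asymp\ln^{\gamma-1}(1/u)$ for some $\gamma>0$. This covers both examples in [5]: the exponential distribution on $(-\infty,0]$ has $\gamma=1$, and the truncated normal has $\gamma=1/2$. Integration gives $|Q(u)|\asymp\ln^\gamma(1/u)$ and, for $m\ge\sqrt n$,

$$
Q(u_m)-Q(\ell_m)=O\big(\ln^{\gamma-1}n\cdot\ln(u_m/\ell_m)\big)=O\big(\ln^{\gamma-1}n\cdot\ln(en/m)\big).
$$

Each difference with $m<\sqrt n$ is $O(\ln^\gamma n)$. Hence $\overline Z_n-\underline Z_n=O(n\ln^{\gamma-1}n)$, and the error in (10) is $O(1/\ln n)$. The right-hand side of (4) has the larger order $\ln\ln n/\ln n$, so (4) holds for these distributions.

## 4 Counterexamples and sharpness of the rates

This section shows that the changes to (2)–(4) are necessary; the preceding proofs do not depend on it. No tie-breaking rule is specified in [5]. Here we break ties by any order of the positions fixed in advance, such as the lexicographic order. By conditioning, the results also hold for a random order independent of the costs. For continuous costs there are a.s. no ties.

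We use the following result of Frankston, Kahn, Narayanan and Park: *there is $C=C(d)$ such that a uniformly random set of $\lceil Cn\ln n\rceil$ positions of $\Phi$ contains a feasible solution of (1) with probability tending to one.* This is [10, Theorem 1.6] applied to the family of assignments, which is $(n/e)^{d-1}$-spread, as noted before Corollary 1.8 there.

**Lemma 2** *Let $0<\beta<d-1$ and $p=n^{-\beta}$. Suppose that $F$ and the numbers $s<t$, all of which may depend on $n$, satisfy*

$$
\mathsf P\{\phi\le s\}\ge p/2,\qquad\mathsf P\{\phi<t\}\le3p.
$$

*Then, with probability at least $3/4-o(1)$, we have $Z_n^*\le ns$ while Algorithm 1 selects at least $cn^{\beta/(d-1)}$ entries of cost $t$ or more. Here $c=c(d)>0$.*

*Proof* The number of entries not exceeding $s$ is binomial, with mean at least $n^{d-\beta}/2$. It therefore exceeds $\lceil Cn\ln n\rceil$ with probability $1-o(1)$. Given this number, their positions form a uniformly random set. By the result just quoted, $Z_n^*\le ns$ with probability $1-o(1)$.

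Let $m=\lfloor(24p)^{-1/(d-1)}\rfloor$, so that $1\le m<n$ for large $n$. Condition on the first $n-m$ selected positions, which determine the remaining submatrix $B$, and on all costs outside $B$. The only restriction this places on $B$ is that each of its entries comes after all the selected entries, in the order by cost and then by position.

Each entry of $B$ is thus separately conditioned to lie in a half-line $[x,\infty)$ or $(x,\infty)$. This cannot increase its probability of being less than $t$. (For exponential costs, this is the observation used in [6, Sect. 5].) The expected number of entries of $B$ less than $t$ is then at most $3pm^d\le m/8$. By Markov's inequality, with probability at least $3/4$ there are fewer than $m/2$ of them. In that case at least $m/2$ of the last $m$ selections cost $t$ or more. □

Events that have probability at least $1/2$ for infinitely many $n$ occur infinitely often with probability at least $1/2$. Such events therefore suffice to refute an a.s. bound.

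*Example* Let $d=3$ and $\alpha=1$. Take $a_n=1$, and place the other $n-1$ values in $[2,3]$. Apply Lemma 2 with $\beta=1$, $s=1$, $t=2$. With probability at least $3/4-o(1)$,

$$
Z_n^*=n\qquad\text{and}\qquad\widetilde Z_n\ge n+c\sqrt n.
$$

The relative error is then at least $cn^{-1/2}$, whereas (2) asserts that it is $O(n^{-2/3}\ln^{1/3}n)$.

**Theorem 4** *(i) Let $\alpha>0$, $0\le\nu<1/(d-1)$ and $0<\beta<\min\{\alpha,d-1\}$. In the setting of either Theorem 1 or Theorem 2, there are costs satisfying (6) with $a=1$, $b=2$, and a constant $c'>0$, such that for infinitely many $n$,*

$$
Q(n^{-\alpha})\le1+\frac1n\qquad\text{and}\qquad\mathsf P\Big\{\frac{\widetilde Z_n}{Z_n^*}-1\ge\frac{c'\,n^{\beta\theta-1}}{\ln n}\Big\}\ge\frac12.
$$

*(ii) There is a continuous $F$ with $Q(0+)=-\infty$ and $Q(1)=0$ for which (4) fails.*

*Proof* In both parts, $n_1<n_2<\cdots$ is a sufficiently fast growing sequence with $n_1$ large, and $p_j=n_j^{-\beta}$.

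(i) Define $Q$ by linear interpolation between the nodes

$$
Q(0)=1,\qquad Q(p_j)=1+\frac1{n_j},\qquad Q(2p_j)=1+\frac{p_j^\nu}{\ln n_j},\qquad Q(1)=2.
$$

Since $\beta\nu<1$ and $n_j$ grows fast, $Q$ is continuous and strictly increasing. It is thus the quantile function of a continuous distribution with support $[1,2]$. The inequality $Q(u)\le1+u^\nu$ holds at the positive nodes, and hence on $(0,1]$ by concavity of $u^\nu$.

For $n=n_j$ we have $Q(n^{-\alpha})\le Q(p_j)=1+1/n$. Lemma 2, with $s=Q(p_j)$ and $t=Q(2p_j)$, gives

$$
Z_n^*\le n+1,\qquad\widetilde Z_n\ge n+\frac{cn^{\beta\theta}}{\ln n}\tag{12}
$$

with probability at least $3/4-o(1)$. As $\beta\theta>0$, this proves the continuous case.

For the discrete case, use the values $Q(i/(\rho-1))$, $0\le i<\rho$. Their quantile function at $u$ equals $Q((\lceil\rho u\rceil-1)/(\rho-1))$. This is at most $1+2u^\nu$, and equals $1$ at $u=n^{-\alpha}$. The two probabilities in the hypothesis of Lemma 2 change by $O(1/\rho)=o(p_j)$, so (12) holds again.

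(ii) Choose $(d-1)^2/d<\beta<d-1$, and interpolate linearly between the nodes

$$
Q(n_j^{-d-1})=-\Big(2+\frac1{n_j}\Big)3^j,\qquad Q(p_j)=-2\cdot3^j,\qquad Q(2p_j)=-3^j,\qquad Q(1)=0.
$$

Again $Q$ is continuous and strictly increasing. Let $n=n_j$. Both $n^{1-d}$ and $3n^{1-d}\ln n$ lie in $[n^{-d-1},p_j]$, so the right-hand side of (4) is $O(n^{-1/d})$.

With probability at least $1-1/n$, no entry is less than $Q(n^{-d-1})$. Apply Lemma 2 with $s=Q(p_j)$ and $t=Q(2p_j)$, and put $K=cn^{\beta/(d-1)}$. With probability at least $3/4-o(1)$,

$$
Z_n^*\le-2n\,3^j\qquad\text{and}\qquad0\ge\widetilde Z_n\ge-(2n+1-K)\,3^j.
$$

Then $1-\widetilde Z_n/Z_n^*\ge(K-1)/(2n)$, which has larger order than $n^{-1/d}$ by the choice of $\beta$. □

**Corollary 4.1** *For every $0<\alpha<d$, there are distributions for which (2) and (3) fail. For $0<\alpha\le d-1$, the exponent $\alpha\theta-1$ in Theorems 1 and 2 cannot be lowered, and neither can the threshold $1/(d(d-1))$ for $\nu$.*

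*Proof* For the first claim, take $\nu=0$ and $\alpha(d-1)/d<\beta<\min\{\alpha,d-1\}$. For the second, let $\beta$ approach $\alpha$, and note that $\theta>1/d$ when $\nu<1/(d(d-1))$. □

*Remark 4.1* The two corollaries in [5] need restrictions as well. Taking $\alpha=d-1$ and $\beta$ close to it shows that the rate quoted in Remark 2.1 can fail for each $0<\nu<1/(d(d-1))$.

Corollary 1.1 of [5] asserts convergence for arbitrary values whenever $b_n/a_n=o(n^{1-\alpha/d}\ln^{-1/d}n)$. In the discrete example for the first claim of Corollary 4.1, replace each cost $\phi$ by $1+n^\lambda(\phi-1)$, where $1-\beta/(d-1)<\lambda<1-\alpha/d$. That hypothesis then holds. But by (12), along the sequence $n_j$ and with probability at least $1/2$, we have $Z_n^*\le2n$ while $\widetilde Z_n/n$ exceeds a quantity tending to infinity.

## 5 Conclusions

The upper bounds on the greedy cost rest on one fact: a.s. for large $n$, every submatrix of order $m$ contains an entry not exceeding $Q(u_m)$. Summing over $m$ treats discrete and continuous costs together, for any tie-breaking rule. For bounded positive costs, this gives the rates of [5] under a mild condition on the quantile function, which equally spaced values satisfy. Without that condition, $d$ must be replaced by $d-1$.
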